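\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{infthm}{Informal Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{The Price of Privacy via Disjoint Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many users does a recommender system need in order to cluster $N$ items, if each user has rated only $w$ of them and responds under local differential privacy? Banerjee, Hegde and Massouli\'e proved that for $w=o(N^{1/3})$ and privacy level $\epsilon<\ln 2$, a response carries $O(w/N)$ information about the clustering, so that non-adaptive learning takes $\Omega(N^2/w)$ users.

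We give a short and elementary proof of this theorem, which also removes the restrictions on $w$ and $\epsilon$. Borrowing a device of Hoeffding, we view the rated set as one of $\lfloor N/w\rfloor$ disjoint blocks, and we reveal the blocks to the learner. The likelihood of a response then becomes an average of independent random variables, and the bound follows by adding their variances.
\end{abstract}

\section{Introduction}

A recommender system that is not trusted by its users faces two obstacles. Each user knows about only a few items, and she randomizes what she knows before reporting it. Banerjee, Hegde and Massouli\'e~\cite{BHM} showed that these obstacles compound. If every user holds one rating, then $O(N\log N)$ truthful reports are enough to label $N$ items, but $\Omega(N^2)$ private reports are needed.

Their main result (Informal Theorem~3 and Section~4.3 of~\cite{BHM}) quantifies this effect in the \emph{information-scarce regime}, where each user has rated $w=o(N)$ items. It gives two lower bounds on the number of users needed for non-adaptive learning under $\epsilon$-local differential privacy (local-DP):
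\begin{enumerate}
\item $\Omega(N^2/w^2)$ throughout the regime, because a response carries $O(w^2/N)$ information.
\item $\Omega(N^2/w)$ when $w=o(N^{1/3})$ and $\epsilon<\ln 2$, because a response then carries only $O(w/N)$ information.
\end{enumerate}
The second bound matches their MaxSense algorithm up to a logarithmic factor, and its proof is much the longer of the two. In this paper we derive both bounds from the formula for the variance of an average.

\subsection{Our Results}

We work in the model used for the lower bounds of~\cite{BHM}, which we recall in Section~\ref{sec:pre}.

\begin{infthm}
\textbf{(Theorem~\ref{thm:main})} For all $1\le w\le N$ and $\epsilon>0$, an $\epsilon$-private response carries at most $2(e^\epsilon-1)^2w/N$ nats about the item labels. Non-adaptive learning therefore requires $\Omega\left(\frac{N^2}{(e^\epsilon-1)^2w}\right)$ users.
\end{infthm}

To see where the bound comes from, first take $w=1$. Given the labels, the probability of a response is an average of $N$ terms, one for each item that the user might have rated. Each term depends on a different label, so the terms are independent. By privacy, each lies within a factor $e^\epsilon$ of the overall mean. The average thus has relative variance $O(1/N)$, and this bounds the mutual information.

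For $w>1$ the average runs over all $w$-subsets of the items. These overlap, and the terms are no longer independent. The work in~\cite{BHM} goes into controlling the overlaps.

\medskip\noindent\textbf{Techniques:} We remove the overlaps by helping the learner. We hand it a list of $\lfloor N/w\rfloor$ disjoint $w$-sets, one of which is the set that the user rated. This can only increase the mutual information. Given the list, each block plays the role of a single item, and the argument for $w=1$ applies with $\lfloor N/w\rfloor$ in place of $N$.

The whole proof is in Sections~\ref{ssec:blocks} and~\ref{ssec:main}. The only results it quotes are the chain rule and Fano's inequality. Section~\ref{sec:ext} records some by-products, and shows that the order $w/N$ is attained.

\subsection{Related Work}

\noindent\textbf{The original proof:} The argument of~\cite{BHM} starts from a `channel-mismatch' lemma, which bounds the mutual information in terms of the overlap between two posterior samples of the user's data. Overlaps of two or more items are handled by binomial estimates, whose $O(w^4/N^2)$ error is the source of the condition $w=o(N^{1/3})$. The remaining term is a quadratic form over a polytope. It is bounded by finding the vertices of the polytope through a max-flow min-cut argument, and then applying Bessel's inequality at each vertex. We need none of these steps. We do keep three standard ingredients that~\cite{BHM} also uses: Fano's inequality, the bound $\ln x\le x-1$, and the fact that a private likelihood is within a factor $e^\epsilon$ of its mean. We know of no other published proof of their theorem.

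\medskip\noindent\textbf{General lower bounds under local-DP:} Duchi, Jordan and Wainwright~\cite{DJW} bound mutual information by a variational quantity, and Acharya, Canonne and Tyagi~\cite{ACT} bound it by an average $\chi^2$-divergence, as we do. In both cases the quantity must still be evaluated for the model at hand, which here is the main difficulty. The interactive bounds of Duchi and Rogers~\cite[Theorem~10]{DR} and of Acharya, Canonne, Sun and Tyagi~\cite{ACST} assume, respectively, bounded likelihood ratios and absolute continuity between neighboring hypotheses. Neither holds in the present model, where flipping a label changes the support of the user's data.

\medskip\noindent\textbf{U-statistics and variance drop:} Writing an average over all $w$-subsets as a mixture of averages over disjoint blocks is Hoeffding's device for U-statistics~\cite[Section~5]{H63}. The computation we perform once the blocks are fixed is a second-moment argument of the kind used for soft covering~\cite{Wyner,Cuff}. Our contribution is to apply these ideas to the present problem, with the blocks as side information.

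The closest general inequality is the variance drop lemma of Madiman and Barron~\cite[Lemma~2]{MB}, which extends a bound of Hoeffding~\cite{H48} to non-symmetric functions of overlapping subsets. It could be used in place of the blocks, and would give Lemma~\ref{lem:blocks} with $w/N$ instead of $1/\lfloor N/w\rfloor$. Its proof rests on the orthogonal (ANOVA) decomposition of functions on a product space. Disjoint blocks make such a decomposition unnecessary, and they cost at most a factor of $2$.

\section{Preliminaries}
\label{sec:pre}

This section fixes the model and the privacy constraint, and lists the facts we need from information theory.

\subsection{The Sampling Model}

The items are $[N]=\{1,\dots,N\}$, and their cluster labels form a vector $\bZ=(Z_1,\dots,Z_N)$ that is uniform on $\{0,1\}^N$. For $A\subseteq[N]$ we write $Z_A=(Z_i)_{i\in A}$. A user rates a uniformly random $w$-subset $I\subseteq[N]$, independent of $\bZ$, and her ratings equal the labels. Her data is thus $X=(I,Z_I)$, and we let $\mathcal D$ denote the set of its possible values. She releases a \emph{sketch} $S$ from a finite or countable set $\mathcal S$, using a channel $Q(s|x)=\PP[S=s\mid X=x]$:
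\[
\bZ\longrightarrow X=(I,Z_I)\stackrel{Q}{\longrightarrow}S .
\]

There are $U$ users, with independent rated sets and independent private coins. A \emph{non-adaptive} algorithm assigns a channel $Q_u$ to each user $u$ in advance, and computes an estimate $\widehat\bZ$ from the sketches $S_1^U=(S_1,\dots,S_U)$. Both the channels and the estimate may depend on a random seed that is independent of the labels and of the users. As in~\cite{BHM}, the algorithm is called \emph{unreliable} if $\max_{\mathbf z}\PP[\widehat\bZ\ne\bZ\mid\bZ=\mathbf z]>1/2$.

\subsection{Differential Privacy}

\begin{definition}[$\epsilon$-local-DP~\cite{DMNS,KLNRS}]
A channel $Q$ is $\epsilon$-differentially private if
\begin{equation}
\label{eq:dp}
Q(s|x)\le e^\epsilon\,Q(s|x')\qquad\text{for all }s\in\mathcal S\text{ and }x,x'\in\mathcal D .
\end{equation}
An algorithm satisfies $\epsilon$-local-DP if every channel it assigns has this property.
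\end{definition}

As in~\cite{BHM}, this protects both the ratings and the identities of the rated items.

\subsection{Preliminaries from Information Theory}

We write $\MI$ for mutual information, measured in nats. We use two consequences of the chain rule (see~\cite[Chapter~2]{CT}). First, if $B$ is independent of $\bZ$, then
\begin{equation}
\label{eq:side}
\MI(\bZ;S)\le\MI(\bZ;S,B)=\MI(\bZ;S\mid B).
\end{equation}
Second, if $S_1,\dots,S_U$ are independent given $\bZ$, then
\begin{equation}
\label{eq:subadd}
\MI(\bZ;S_1^U)\le\sum_{u=1}^U\MI(\bZ,S_1^{u-1};S_u)=\sum_{u=1}^U\MI(\bZ;S_u).
\end{equation}

\begin{lemma}[Fano's inequality~\cite{CT}]
\label{lem:fano}
If $\bZ$ is uniform on $\{0,1\}^N$ and $\widehat\bZ$ is a function of $S_1^U$, then
\[
\PP[\widehat\bZ\ne\bZ]\ge 1-\frac1N-\frac{\MI(\bZ;S_1^U)}{N\ln 2}.
\]
\end{lemma}

\section{Local-DP in the Information-Scarce Regime: The Lower Bound}
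\label{sec:LB}

We first bound the information in one sketch, for an arbitrary channel. We then specialize to private channels and sum over the users.

\subsection{Mutual Information under Block Sampling}
\label{ssec:blocks}

In sums over $s$, we omit the values that have probability zero.

\begin{lemma}
\label{lem:blocks}
Suppose that for every $\mathcal D$-valued random variable $Y$, the channel $Q$ satisfies
\begin{equation}
\label{eq:gamma}
\sum_s\frac{\Var[Q(s|Y)]}{\EE[Q(s|Y)]}\le\gamma .
\end{equation}
Then
\[
\MI(\bZ;S)\le\frac{\gamma}{\lfloor N/w\rfloor}\le\frac{2\gamma w}{N}.
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor N/w\rfloor$, so that $m\ge N/(2w)$. Independently of $\bZ$, shuffle the items uniformly, cut the first $mw$ of them into consecutive blocks $B=(B_1,\dots,B_m)$ of size $w$, and let $I$ be one of these blocks, chosen uniformly. Then $I$ is a uniform $w$-subset, as the model requires. By~\eqref{eq:side}, it suffices to show that $\MI(\bZ;S\mid B=b)\le\gamma/m$ for every $b$.

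Condition on $B=b$ from now on. The blocks are disjoint, so the variables $X_j=(b_j,Z_{b_j})$, $j\in[m]$, are independent. The user's data $X$ is a uniformly chosen one of them. Hence the probability of the sketch $s$ given the labels, and its mean, are
\[
p(s|\bZ)=\frac1m\sum_{j=1}^mQ(s|X_j),\qquad p(s)=\EE[p(s|\bZ)]=\EE[Q(s|X)].
\]
Variances of independent terms add, and a variance is at most the mean squared distance to any constant. Therefore
\[
\Var[p(s|\bZ)]\le\frac1{m^2}\sum_{j=1}^m\EE\Big[\big(Q(s|X_j)-p(s)\big)^2\Big]=\frac1m\Var[Q(s|X)].
\]
Using $\ln x\le x-1$, and then the last display and~\eqref{eq:gamma}, we obtain
\begin{align*}
\MI(\bZ;S\mid B=b)&=\sum_s\EE\left[p(s|\bZ)\ln\frac{p(s|\bZ)}{p(s)}\right]\\
&\le\sum_s\left(\frac{\EE[p(s|\bZ)^2]}{p(s)}-p(s)\right)
=\sum_s\frac{\Var[p(s|\bZ)]}{p(s)}\le\frac\gamma m.\qedhere
\end{align*}
\end{proof}

\subsection{Sample-Complexity under Local-DP}
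\label{ssec:main}

\begin{theorem}
\label{thm:main}
Let $1\le w\le N$ and $\epsilon>0$, and put $\gamma=(e^\epsilon-1)^2$. Every $\epsilon$-differentially private sketch satisfies
\[
\MI(\bZ;S)\le\frac{2\gamma w}{N}.
\]
Consequently, for $N\ge4$, every non-adaptive $\epsilon$-local-DP algorithm is unreliable when
\[
U<\frac{N^2}{12\gamma w}.
\]
\end{theorem}

\begin{proof}
Let $Y$ be any $\mathcal D$-valued random variable, and let $q(s)=\EE[Q(s|Y)]$. Averaging~\eqref{eq:dp} gives $e^{-\epsilon}q(s)\le Q(s|x)\le e^\epsilon q(s)$ for all $x$. Thus $|Q(s|x)-q(s)|\le(e^\epsilon-1)q(s)$, and so $\Var[Q(s|Y)]\le\gamma\,q(s)^2$. Since $\sum_sq(s)=1$, condition~\eqref{eq:gamma} holds, and Lemma~\ref{lem:blocks} gives the first claim.

For the second claim, fix the algorithm's seed. The sketches are then independent given $\bZ$, so~\eqref{eq:subadd} gives $\MI(\bZ;S_1^U)\le 2\gamma wU/N<N/6$. By Lemma~\ref{lem:fano},
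\[
\PP[\widehat\bZ\ne\bZ]\ge1-\frac14-\frac1{6\ln2}>\frac12 .
\]
The same bound holds after averaging over the seed, and the worst-case error is at least the average error.
\end{proof}

For $\epsilon<\ln2$ we have $\gamma<1$. Theorem~\ref{thm:main} then gives $\MI(\bZ;S)\le2w/N$, and unreliability below $N^2/(12w)$ users. This is the stronger bound of~\cite{BHM}, now with no condition on $w$. Their weaker bound follows for every fixed $\epsilon$, since $w\le w^2$.

\section{Extensions and Tightness}
\label{sec:ext}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Other Constraints and Models}

The sum in~\eqref{eq:gamma} equals $\sum_s\EE[Q(s|Y)^2]/q(s)-1$, where $q(s)=\EE[Q(s|Y)]$. Any bound $\gamma$ on this sum yields both conclusions of Theorem~\ref{thm:main}, by the same proof.

\medskip\noindent\textbf{Sketches of $k$ bits:} Suppose that $|\mathcal S|\le2^k$, with no privacy constraint. Since $Q(s|x)^2\le Q(s|x)$, we may take $\gamma=2^k-1$. In particular, non-adaptive learning from $1$-bit sketches needs $\Omega(N^2/w)$ users. The case $w=1$ was proved in~\cite[Section~4.2]{BHM}.

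\medskip\noindent\textbf{Large $\epsilon$:} A private channel satisfies $Q(s|x)^2\le e^\epsilon q(s)Q(s|x)$. We may therefore also take $\gamma=e^\epsilon-1$, which is the better choice when $\epsilon>\ln2$.

\medskip\noindent\textbf{Noisy ratings:} Suppose that the ratings are a random function of $(I,Z_I)$, as in the stochastic blockmodel. Given $(I,Z_I)$, the law of a private sketch is then a mixture of the laws $Q(\cdot|x)$. Any two such mixtures are within a factor $e^\epsilon$ of each other, so Theorem~\ref{thm:main} applies unchanged.

\subsection{Tightness of the Information Bound}

For bounded $\epsilon$, the information bound of Theorem~\ref{thm:main} is attained up to a constant factor, for every $w$. It suffices to apply randomized response~\cite{Warner} to the majority of the user's ratings.

\begin{proposition}
Let $\rho=(e^\epsilon-1)/(e^\epsilon+1)$. For every $1\le w\le N$, there is an $\epsilon$-differentially private $1$-bit sketch with $\MI(\bZ;S)\ge\rho^2w/(6N)$.
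\end{proposition}

\begin{proof}
Put $\sigma_i=2Z_i-1$ and $T=\sum_{i\in I}\sigma_i$. Release $S=\pm1$ with probability $(1\pm\rho\sgn T)/2$, where $\sgn 0=0$. This channel is private because $(1+\rho)/(1-\rho)=e^\epsilon$.

Given $I$, the labels outside $I$ are independent of $S$. Hence $\sum_{i=1}^N\EE[\sigma_iS]=\EE[TS]=\rho\,\EE|T|$, and by symmetry each summand equals $\rho\,\EE|T|/N$. H\"older's inequality gives $(\EE|T|)^2\ge(\EE T^2)^3/\EE T^4\ge w/3$. By independence of the labels and Pinsker's inequality,
\[
\MI(\bZ;S)\ge\sum_{i=1}^N\MI(\sigma_i;S)\ge\frac12\sum_{i=1}^N\big(\EE[\sigma_iS]\big)^2\ge\frac{\rho^2w}{6N}.\qedhere
\]
\end{proof}

\section{Conclusion}

We have reproved the lower bound of Banerjee, Hegde and Massouli\'e, and extended it to all $w$ and $\epsilon$. The proof explains the factor $w/N$: the user holds one of about $N/w$ independent blocks of labels, and a private sketch says little about which one. Independence of the labels is essential to the argument. It is in general lost after conditioning on earlier sketches, so our proof does not cover adaptive queries, which~\cite{BHM} treats separately for $w=1$.

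\end{document}
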